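# Exact Averaging with Dynamic Topologies in Time $O(Bn^{15/13+\delta})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the averaging problem for $n$ nodes whose symmetric communication graph varies arbitrarily, subject to connectivity over blocks of $B$ steps. Olshevsky and Tsitsiklis gave an algorithm with convergence time $O(Bn^3\log(1/\epsilon))$, and the exponent was later lowered to 2. For every $\delta>0$, we give a randomized algorithm that finds the exact average in $O(Bn^{15/13+\delta})$ steps, with high probability. Each message contains $O(\log n)$ numbers. The main ingredient is a method for merging partial sums faster than diffusion can bring them together.

## 1. Introduction

In the *averaging* problem, each of $n$ nodes starts with a number, and all of them must learn the mean by exchanging messages with their neighbors. If the network is fixed, the numbers can be added along a spanning tree. If links appear and disappear unpredictably, no tree survives long enough. It remains easy to spread a value through the network, but it becomes hard to count every value exactly once using short messages. Earlier work on this problem falls into three groups.

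**Load balancing:** Olshevsky and Tsitsiklis [13] treated symmetric graphs whose union over each block of $B$ steps is connected. Their algorithm, based on offers and acceptances between neighbors, reduces the variance by a factor $\epsilon$ in $O(Bn^3\log(1/\epsilon))$ steps. Nedić, Olshevsky, Ozdaglar, and Tsitsiklis [11] improved this to $O(Bn^2\log(1/\epsilon))$. Quadratic time is unavoidable for smooth local updates without memory [14].

**Acceleration:** Momentum gives a convergence time linear in $n$ on a fixed graph [12]. Acceleration is also possible when the graph changes slowly [5]. Neither result covers arbitrary changes.

**Flooding, coding, and counting:** Flooding the values one by one takes $O(Bn^2)$ steps [8]. Network coding [7] saves a polylogarithmic factor when messages have polylogarithmic length. Linear time is possible with messages of polynomial length [4, 7]. Sampling methods [8, 10] approximate a sum, at a cost polynomial in the inverse accuracy. Recent work on anonymous networks with short messages [3] has cubic bounds. Several of these results hold in weaker communication models than ours.

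Thus, for high accuracy and short messages, the published bounds known to us are at best quadratic in $n$, up to logarithmic factors. We lower the exponent to any number greater than $15/13\approx1.154$, and we obtain the average exactly. The graph sequences are those of [13]. In return, our algorithm is randomized, uses polynomial memory, and requires identifiers and knowledge of $n$ and $B$. It does not reach the obvious lower bound $\Omega(Bn)$.

The rest of the paper proceeds as follows. Section 2 specifies the model. Section 3 adapts the load balancing rule of [13], together with the cut argument of [11].

Section 4 contains the main contribution. Partial sums travel as tokens and are added when they meet, as in random walk methods [16] (see also [2]). Diffusion needs about $(n/k)^2$ blocks to reduce the number of tokens to $k$. We need only about $(n/k)^{3/2}$ blocks, plus a polylogarithmic number of calls to a routine that delivers $k$ items to all nodes. A token covers most of its route inside a message addressed to a particular node, and only a short part by load balancing. The sender of such a message may never learn whether it arrived, which is the coordinated attack problem [6]. We show that few messages are left in doubt.

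Section 5 supplies the delivery routine. Section 6 combines the two parts and proves the convergence time bound, and Section 7 concludes.

## 2. The model

The nodes are $1,\ldots,n$, and $G(t)$ is the graph at time $t$. The times $jB,\ldots,(j+1)B-1$ form the $j$th *block*. The union of the corresponding graphs is its *block graph*.

**Assumption 2.1.** Every $G(t)$ is symmetric, and every block graph is connected. The sequence $G(\cdot)$ does not depend on the random choices of the nodes.

**Assumption 2.2.** Each node knows $n$, $B$, the time, and its own index. During one step, it can make a constant number of exchanges with its current neighbors, and can send different messages to different neighbors.

The algorithm of [13] also makes several exchanges per step, and its convergence time is also a maximum over sequences fixed in advance.

Until Corollary 6.3, the initial values $x_i(0)$ are integers in $[0,2^b)$. A *word* consists of $O(b+\log n)$ bits, and logarithms are in base 2. The notation $\tilde O$ hides powers of $\log n$, and we set $\Lambda=\lceil3\log n\rceil$.

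"With high probability" means with probability at least $1-n^{-c}$, where any fixed $c$ can be obtained by adjusting constants. Each of our procedures runs for a predetermined number of blocks, polynomial in $n$, so union bounds over nodes, blocks, and calls are harmless.

If all nodes that know a message repeat it, at least one new node learns it in each block. This *flooding* informs everyone within $n$ blocks. It settles the problem for bounded $n$, so we assume throughout that $n$ is sufficiently large.

## 3. A load balancing rule

Suppose that each node $u$ has an integer *level* $h(u)\in[0,H]$, where $H\le n^2$. Levels are held fixed during a block. The *gap* of $(u,v)$ is $h(u)-h(v)$. When the gap is positive, we call $[h(v),h(u)]$ the *interval* of $(u,v)$.

**Algorithm 3.1.** At the start of the block, each node $u$ sets $s(u)=r(u)=0$. At every step:

1. Current neighbors $(u,v)$ are *admissible* if their gap is at least $\max\{2\Lambda,2s(u),2r(v)\}$.
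2. Each node $u$ makes an offer to a lowest node $v$ for which $(u,v)$ is admissible, if there is one.
3. A node $v$ that receives offers accepts one from a highest sender $u$. Then $(u,v)$ becomes a *pair*, and $s(u)$ and $r(v)$ are set to its gap.

The gaps of a node's successive pairs at least double. Hence, in one block, a node is the sender in at most $\Lambda$ pairs and the receiver in at most $\Lambda$ pairs. Below, $e$ ranges over the pairs of one block, and $d_e$ is the gap of $e$.

**Lemma 3.2.** *Suppose that at most $m$ edges of the block graph, each with gap at least $2\Lambda$, have intervals whose union has length at least $\mu$. Then*
$$\sum_e d_e\ge\frac{\mu}{4},\qquad \sum_e d_e^2\ge\frac{\mu^2}{16m}.$$

*Proof.* Consider one such edge $(u,v)$, with gap $d$, at a step when it is present. If $d<2s(u)$, the interval of an earlier pair contains the upper half of the interval of $(u,v)$. If $d<2r(v)$, the interval of an earlier pair contains the lower half. Otherwise, $(u,v)$ is admissible. Then $u$ makes an offer to a node no higher than $v$, which accepts an offer from a node no lower than $u$. The interval of the resulting pair contains the whole interval of $(u,v)$.

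Take a minimal subfamily of the given intervals with the same union, and order it from left to right. The odd-numbered intervals have disjoint interiors, and so do the even-numbered ones. One of these families has total length at least $\mu/2$.

We therefore have at most $m$ half-intervals, with disjoint interiors and total length at least $\mu/4$, each contained in the interval of some pair. Assign each to such a pair. A pair's gap is at least the total length assigned to it, which gives the first inequality. Its squared gap is at least the sum of the squared lengths assigned to it. The second inequality now follows from the Cauchy–Schwarz inequality. $\square$

**Lemma 3.3.** *Suppose that each pair $e$ moves $q_e\le d_e/(2\Lambda)$ units of level from its sender to its receiver. Then each node $u$ sends at most $h(u)/2$ units and receives at most $(H-h(u))/2$ units. Moreover, $\sum_u h(u)^2$ decreases by at least $\sum_e q_ed_e$.*

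*Proof.* The first assertion holds because a node has at most $\Lambda$ pairs in each role. Let $\Delta(u)$ be the net change at $u$. Then $\sum_u h(u)\Delta(u)=-\sum_e q_ed_e$. Applying the Cauchy–Schwarz inequality separately to the amounts sent and received by each node gives
$$\sum_u\Delta(u)^2\le2\Lambda\sum_e q_e^2\le\sum_e q_ed_e.$$
The claim follows by expanding $\sum_u(h(u)+\Delta(u))^2$. $\square$

## 4. Merging partial sums

A *token* is a partial sum held by a node. Fix an integer $\ell$ with $n^{1/3}\le\ell\le n^{1/2}$, and let
$$k^*=\left\lceil \frac{Cn\log^2n}{\ell^2}\right\rceil,$$
where $C$ is a sufficiently large constant.

We describe a *phase* with parameter $k$, where $k^*\le k\le n$. It starts with $k'\le k$ tokens at distinct nodes, called *roots*. The nodes need not know $k'$. Set
$$H=4\Lambda\ell,\qquad p=1000H,\qquad M=\lceil2000n/k\rceil,\qquad A=pM.$$
The number of blocks in the phase is
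$$128A+(M+1)(2\ell+1)+1=O\!\left(\frac{n\ell\log n}{k}\right).\tag{4.1}$$

We first describe the motion of fictitious red and white *chips*, for which only counts need to be transmitted. Tokens will then follow randomly chosen chips, without affecting their motion.

### 4.1. Zones

At the start of the phase, each node independently becomes a *sentinel* with probability $C_0\log n/\ell$, for a large constant $C_0$. Each root builds a growing set of nodes, its *zone*, which initially contains only the root. Zones may overlap. The *sources* of a zone are its root and those of its members that are sentinels.

Chips are kept in three kinds of places.

* **Packets.** Each root starts with $\ell$ packets, each containing $A/\ell$ red chips.
* **Columns.** Each member has a column of $H$ chips for that zone, all white when it joins. Its level in the zone is the number of red chips in the column. Nonmembers have level zero.
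* **Shelves.** Each node $w$ has one shelf, common to all zones, with positions $1,2,\ldots$. Every position initially holds a white chip. Positions are used in increasing order, and $L_w$ denotes the number used so far.

Red chips flow from packets, through columns, onto the shelves of nonmembers. A node that has absorbed enough of them joins the zone, much as in the growth of a divisible sandpile [9].

Sources obtain packets from the root. A source is *waiting* if it has no packet containing a red chip. A waiting source $v$ that has received $j-1$ packets has the *request* $(v,j)$. If $j>1$, this request also returns its previous packet. The root answers with a *grant*, which names the request and hands over a new packet.

Each member stores an initial segment of the root's list of grants, empty when it joins. It also *carries* at most one request, which need not be its own.

**Algorithm 4.1** (one block, for one zone). The following take place during the block.

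1. The nodes run Algorithm 3.1. In each pair $e$, the sender exchanges $q_e=\lfloor d_e/(2\Lambda)\rfloor$ red chips from its column for as many white chips. If the receiver is a member, the exchange is with its column. Otherwise, it is with the next $q_e$ positions of its shelf, which are then said to be *used by* this zone.
2. Adjacent members tell each other the lengths of their lists and the requests they carry. A member with a longer list sends the first grant that its neighbor lacks.

The following take place at the end of the block, in order.

3. A member that received its next grant appends it to its list.
4. A member drops the request it carries if its list answers that request. If it now carries none, it adopts a request not answered in its list, provided that it has heard one during the block or has one of its own.
5. If the root carries a request and has a packet left, it appends a grant for that request and drops the request.
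6. A waiting source whose request is answered in its list takes the new packet. Each source then exchanges white chips from its column for red chips from its packet, until the column is all red or the packet is all white.
7. A nonmember $w$ joins if the zone has used at least $\max\{p,L_w/100\}$ positions of its shelf.

In Step 1, a column gives away only chips that it held at the start of the block. By Lemma 3.3, it has enough of them. All choices and ties are resolved by fixed rules. Given the roots and the graphs, the motion of the chips is therefore determined by the sentinels.

**Lemma 4.2.** *The following hold throughout the phase.*

*(a) A zone has at most $M+1<n$ members.*

*(b) A node belongs to $O(\log n)$ zones.*

*(c) A zone uses at most $\max\{p,L_w/100\}+H$ positions of the shelf of $w$.*

*Proof.* Every member other than the root has at least $p$ of the zone's $A=pM$ red chips on its shelf. Also, $M+1<n$ because $k\ge k^*\ge C\log^2n$. This proves (a).

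A zone that $w$ joins while $2^i\le L_w<2^{i+1}$ has used at least $2^i/100$ of the first $2^{i+1}$ positions. There are at most 200 such zones. Since $L_w\le kA$ is polynomial in $n$, (b) follows.

Finally, a zone uses at most $H$ positions of a shelf in one block, and none after the owner has joined. Together with Step 7, this proves (c). $\square$

An edge carries messages only for zones that contain one of its endpoints. By (b), messages of $O(\log n)$ words suffice.

### 4.2. Growth time for a zone

A zone need not induce a connected graph, and a sentinel may lose contact with the root at any time. The next proof relies on neither property. It uses only one path in each block.

**Lemma 4.3.** *With high probability, there are $O(n\log n/\ell)$ sentinels, and every root grants all of its packets by the end of the phase.*

*Proof.* We first find a source close to the boundary of the zone. We then show that this source has level $H$ in all but a few blocks, and finish with a Lyapunov argument.

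The bound on the number of sentinels is a Chernoff bound. For each block and each ordered pair of nodes $(a,w)$, fix a shortest path from $a$ to $w$ in the block graph. These paths do not depend on the sentinels. Any given $\ell$ nodes contain no sentinel with probability at most $n^{-C_0}$. Hence, with high probability, on every fixed path with more than $\ell$ edges, one of the $\ell$ nodes immediately before $w$ is a sentinel. Assume that this event holds.

Consider the zone of a root $a$. Call a block *quiet* if, at its end, no member appends a grant or adopts a request. Each member appends at most $\ell$ grants. It adopts at most $\ell+1$ requests, because it drops a request only upon appending a grant. Thus at most $(M+1)(2\ell+1)$ blocks are not quiet.

Take a quiet block at whose start the root still has a packet. Let $w$ be a nonmember closest to $a$ in the block graph; one exists by Lemma 4.2(a). All other nodes on the fixed path from $a$ to $w$ are members. The path contains a source $v$, either a sentinel or $a$ itself, within $\ell$ edges of $w$.

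We claim that $v$ has level $H$. All members on the path have the same list, since otherwise one of them would append a grant. Suppose that $v$ is waiting. Then $v$ carries some request, since otherwise it would adopt one. This request is not answered in the common list. The preceding node on the path hears it, so that node must also carry a request, for the same reason. Continuing along the path, we find that the root carries a request. It would issue a grant in Step 5, contradicting quietness. So $v$ is not waiting. Its packet still contained a red chip after the last execution of Step 6, and its column is therefore all red.

Along the path from $v$ to $w$, the level goes from $H$ to zero in at most $\ell$ edges. Descending edges with gap below $2\Lambda$ cover a length of at most $2\Lambda\ell=H/2$. The other descending edges cover at least $H/2$. Since $q_e\ge d_e/(4\Lambda)$, Lemma 3.2 gives
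$$\sum_e q_ed_e\ge\frac1{4\Lambda}\cdot\frac{(H/2)^2}{16\ell}=\frac H{64}.$$

Let $\Phi$ be the sum of the squared levels in the zone, which is initially zero. By Lemma 3.3, Step 1 never increases $\Phi$, and it decreases $\Phi$ by at least $H/64$ in each block of the above kind. (Resetting the levels of nonmembers to zero only helps.) Each red chip moved out of a packet increases $\Phi$ by at most $2H$, for a total of at most $2HA$.

There are therefore at most $128A$ quiet blocks in which the root has a packet left. Comparison with (4.1) completes the proof. $\square$

### 4.3. The motion of the tokens

A token will leave its own zone on a red chip, and travel to the root of another zone on a white chip.

**Algorithm 4.4.**

1. Each token independently becomes a *resident* or a *traveler*, with equal probability. Residents stay at their roots.
2. A traveler chooses one of the $A$ red chips of its zone uniformly, and moves with it.
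3. If that chip reaches position $y$ of a shelf, the traveler chooses $z$ uniformly from $\{y+1,\ldots,2y\}$. If position $z$ is used by a different zone, the traveler leaves with the white chip from that position and follows it from then on. Otherwise, it stays.
4. Tokens at the same node are added. The sum keeps the role and the choices of one of them, with precedence given to a resident. We say that the others are *absorbed*.

Within a step, tokens on red chips move before tokens on white chips. A token is transmitted together with the index of its chip among those being exchanged.

When a token's chip is in a packet that is being granted or returned, the token leaves its node and is written into the grant or request. We call this a *shipment*. The sender and the relaying nodes keep copies, which do not count as tokens. The addressee takes the token when it takes the packet or answers the request. No shipment is needed between a root and itself.

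A shipment in the grant for $(v,j)$ is *confirmed* once the root has answered $(v,j+1)$. A shipment in a request is confirmed once its sender has seen the corresponding grant. In either case, the sender knows that the token was taken.

After the phase, we *settle* the unconfirmed shipments. Their senders make them known to all nodes, and each addressee takes those that it has not already taken. Step 4 is then applied once more. Every shipment is thus taken exactly once.

**Theorem 4.5.** *A phase lasts $O(n\ell\log n/k)$ blocks and, with high probability, leaves at most $k^*$ unconfirmed shipments. After settlement, the tokens are at distinct nodes, their sum is unchanged, and their number has not increased. If $k'\ge k/2$, then with probability at least $1/200$ their number has decreased by at least $k/120$.*

*Proof.* Only the two probabilistic assertions require an argument. We condition on a choice of sentinels for which the conclusions of Lemma 4.3 hold. This fixes the motion of all chips.

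Let every token, resident or not, make the choices in Steps 2 and 3. Call the resulting route its *itinerary*. Itineraries are independent of each other and of the roles. A traveler follows its itinerary until it is absorbed.

Each red chip lies on an itinerary with probability $1/A$. Each used shelf position receives exactly one red chip. Therefore, the expected number of itineraries that select a given shelf position $z$ is at most
$$\sum_{z/2\le y<z}\frac1{yA}\le\frac1A.\tag{4.2}$$

*Unconfirmed shipments.* In each zone, call the last two packets granted to each source *open*. If the $j$th packet of $v$ is not open, then the request $(v,j+2)$ has been made. This means that the $j$th packet was emptied of red chips and returned, and that $v$ saw the grant acknowledging its return. Hence only open packets can give rise to unconfirmed shipments.

By Lemmas 4.2(b) and 4.3, sources other than roots have $O(n\log^2n/\ell)$ open packets in total. We choose $C$ so that this number is at most $k^*\ell/2000$. A packet contains $A/\ell$ red chips when it is granted, and later receives at most $A/\ell$ white chips. By (4.2), the expected number of itineraries that involve one of these packets is at most
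$$\frac{k^*\ell}{2000}\cdot\frac{2A}{\ell}\cdot\frac1A=\frac{k^*}{1000}.$$
Since $k^*\ge C\log^2n$, a Chernoff bound shows that there are at most $k^*/2$ such itineraries with high probability. Each involves at most two shipments. This proves the first assertion.

*Decrease in the number of tokens.* Suppose that $k'\ge k/2$. Including the packets that roots grant to themselves, the number of open packets is at most
$$2k'+k^*\ell/2000\le k'\ell/500.$$
The columns of one zone hold at most $(M+1)H\le A/500$ chips. At the end of the phase, therefore,
$$\text{columns and open packets hold at most }k'A/250\text{ chips}.\tag{4.3}$$

All packets have been granted, so all other red chips are on shelves. With $L_w$ denoting final values, we obtain $\sum_wL_w\ge0.99k'A$. Nodes with $L_w<100p$ contribute at most
$$100pn\le kA/20\le k'A/10.$$
The remaining nodes contribute at least $0.89k'A$.

Consider a node with $L_w\ge100p$. By Lemma 4.2(c), no zone has used more than $L_w/50$ of its positions. At least $L_w/5$ positions $y$ satisfy $L_w/4<y\le L_w/2$. An itinerary arriving at such a position selects a used position $z$. The probability that $z$ is used by the itinerary's own zone is at most $(L_w/50)/(L_w/4)=0.08$. The expected number of itineraries that enter a different zone is thus at least
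$$0.89\cdot0.2\cdot0.92\,k'>0.16k'.$$

A white chip that enters a zone never returns to a shelf. It ends in a column, in an open packet, or in a packet that has been returned to the root. By (4.2) and (4.3), the first two outcomes account for at most $k'/250$ itineraries in expectation. Hence at least $0.15k'$ itineraries, in expectation, reach the root of a different zone.

With probability $1/4$, the owner of such an itinerary is a traveler and the token of that root is a resident. The traveler is then absorbed, either on arrival or earlier. The expected decrease in the number of tokens is consequently at least $k'/30\ge k/60$.

The decrease never exceeds $k$, so it is at least $k/120$ with probability at least $1/120$. Removing the conditioning leaves probability at least $1/200$. $\square$

## 5. Disseminating a small number of items

Settlement requires that up to $k^*$ items be delivered to every node. Flooding them one at a time would take $O(nk^*)$ blocks. This section gives a faster routine.

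The routine uses three familiar devices. The first is polynomial coding [15]. The second is the movement of packets from higher to lower piles, as in the slide protocol [1]. The third, due to Haeupler and Karger [7], is random forwarding followed by broadcasts from nodes that have gathered many items.

### 5.1. Spreading a single list

Suppose that one node holds a list of $g$ words. We view the list as the coefficients of a polynomial of degree less than $g$, over a sufficiently large field whose elements fit in $O(1)$ words. A *symbol* consists of the name of the list, a point, and the value of the polynomial at that point. Any $g$ distinct symbols determine the list.

Nodes store all symbols they receive. A node is *complete* if it is the original holder or has $g$ symbols. A complete node can create *fresh* symbols, at points formed from its own index and a counter. All points come from a fixed set of size $n^{O(1)}$.

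In this subsection, let $H=64\Lambda\lceil g^{2/3}\rceil$, and group the blocks into *windows* of $H^2$ blocks.

**Algorithm 5.1.** The following two processes run together.

1. *Forwarding.* In each block, a complete node creates one fresh symbol and sends it to all nodes it meets. An incomplete node chooses $i$ uniformly from $\{1,\ldots,g\}$ and sends its $i$th symbol, if it has one, to all nodes it meets.
2. *Balancing.* Nodes that are complete at the start of a window are *feeders*, and have level $H$ throughout the window. Every other node starts the window with an empty pile of symbols, and its level is the size of its pile. In each block, the nodes run Algorithm 3.1. Each pair moves one symbol from the sender's pile to the receiver's pile. A feeder supplies a fresh symbol.

For a set $E$ of symbols, let $\nu(v,E)=g$ if $v$ is complete. Otherwise, let $\nu(v,E)$ be the number of symbols outside $E$ that $v$ has stored.

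**Lemma 5.2.** *Let $g\le n^2$ and $1\le m\le n$. After $\tilde O(g^{2/3}(m+g))$ blocks, with high probability, every set $E$ of fewer than $g$ symbols satisfies*
$$\sum_v\nu(v,E)\ge gm.\tag{5.1}$$
*In particular, if $m=n$, all nodes are complete.*

*Proof.* Inequality (5.1) is immediate if $m$ nodes become complete, so we consider executions in which this does not happen. We first show that incomplete nodes hold many distinct symbols most of the time. We then show that forwarding makes many copies of them.

Let $\sigma=H^2/(32\Lambda)$, so that $\sigma\ge128\Lambda g^{4/3}$. Call a window *saturated* if, in one of its blocks, all levels exceed $H/2$. Some node remains incomplete to the end, and it gains more than $H/2$ symbols in each saturated window. There are thus at most $2g/H$ saturated windows.

We claim that every other window ends with at least $\sigma$ symbols in piles. In each of its blocks, take a simple path from a feeder to a node of level at most $H/2$. The descending edges of this path cover $[H/2,H]$.

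Suppose that, in some block, those with gap below $2\Lambda$ cover more than half of this interval. Then at least $H/(8\Lambda)$ such edges meet the interval. Their lower endpoints are distinct nonfeeders, each of level at least $H/2-2\Lambda\ge H/4$. The piles then hold at least $\sigma$ symbols, and this total cannot decrease within the window.

Otherwise, Lemma 3.2 gives $\sum_ed_e\ge H/16$ in every block. By Lemma 3.3, the moves in the window reduce the sum of squared levels by at least $H^3/16$. Restoring a feeder to level $H$ adds at most $2H$ for each symbol it supplies. The sum of squares is no smaller at the end of the window than at the start. Hence the feeders supply at least $H^2/32\ge\sigma$ symbols, and the claim follows.

Call a window *slow* if fewer than $\sigma/(4H)$ nodes become complete in it. At most $4mH/\sigma=128m\Lambda/H$ windows are not slow. Call a block *rich* if, at its start, incomplete nodes together hold at least $\sigma/2$ distinct symbols.

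The symbols in piles are distinct, and a pile holds at most $H$ of them. So, if a window is slow and unsaturated and the next one is slow, all blocks of the latter are rich. The number of blocks that are not rich is therefore at most
$$H^2+2gH+256m\Lambda H=\tilde O(g^{2/3}(m+g)).\tag{5.2}$$

Now fix $E$ and consider a rich block. Incomplete nodes hold at least $\sigma/2-g\ge62\Lambda g^{4/3}$ symbols outside $E$. For each such symbol, choose an edge $(u,v)$ of the block graph that leaves the set of its incomplete holders. There are two cases.

* For at least half of these symbols, $v$ is complete. Each $u$ holds fewer than $g$ symbols, so at least $31\Lambda g^{1/3}$ incomplete nodes receive a fresh symbol.
* For at least half of them, $v$ is incomplete and lacks the symbol. Each of these symbols is forwarded by its node $u$ with probability $1/g$. The number so forwarded is a sum of independent indicators, one for each $u$, with mean at least $31\Lambda g^{1/3}$.

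In either case, with conditional probability at least $1/2$ given the past, incomplete nodes acquire at least $g^{1/3}$ new copies of symbols that are fresh or outside $E$. Call the block *productive* for $E$ if this occurs.

Let $R=\lceil C_1(mg^{2/3}+g\log n)\rceil$, for a large constant $C_1$. We run the algorithm for at least $R$ blocks more than (5.2), so that there are at least $R$ rich blocks. The probability that there are $R$ rich blocks, and fewer than $R/4$ of the first $R$ are productive, is at most $e^{-R/16}$. This permits a union bound over the $n^{O(g)}$ choices of $E$.

Discard the productive blocks in which a node becomes complete or a symbol of $E$ is created. There are fewer than $m+g$ of them, so at least $mg^{2/3}$ productive blocks remain. They yield at least $gm$ copies of symbols outside $E$. Node $v$ receives at most $\nu(v,E)$ of these copies, which proves (5.1). $\square$

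### 5.2. Several lists

**Theorem 5.3.** *Fix an integer $r\ge0$. Suppose that the nodes hold at most $\kappa$ lists of at most $g$ words each, where $\kappa$ and $g$ are known and $W=\kappa g=\tilde O(n)$. With high probability, all lists can be delivered to all nodes in*
$$\tilde O\big(nW^{2/3}\kappa^{1/3^{r+1}}\big)$$
*blocks, using messages of $O(1)$ words.*

*Proof.* We pad the lists to length $g$, and name each by its holder and a counter. To run Algorithm 5.1 for every list, we use $O(\log n)$ rounds of $2\kappa$ time slots. In each round, every list chooses a slot at random. Within a slot, a node serves only the first list it encounters. With high probability, every list is alone in some slot. Symbols received in other slots cannot decrease $\nu$. Thus (5.1) holds for all lists after
$$\tilde O(\kappa g^{2/3}(m+g))\tag{5.3}$$
blocks. Taking $m=n$ proves the case $r=0$.

For $r\ge1$, we use induction. Let $s=\lceil\kappa^{1/3}\rceil$, and spread all lists with $m=\lceil n/s\rceil$. By (5.3), this takes $\tilde O(nW^{2/3})$ blocks. We then carry out stages $j=0,\ldots,J$, where $2^J$ is the smallest power of two greater than $s$.

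Call a symbol *public* if an earlier stage delivered it to all nodes. Call a list *pending* if it has fewer than $g$ public symbols. In stage $j$, each node is selected independently with probability $C_22^j\log n/n$, for a large constant $C_2$.

A selected node prepares a report. For each pending list, the report contains $g$ fresh symbols if the node is complete, and its nonpublic symbols otherwise. Here, and in the definition of $\nu$, we refer to what the node held when the spreading ended. The reports are cut into new lists of at most $\lceil W/s\rceil$ symbols. These are delivered to all nodes by the procedure for $r-1$.

For a pending list with public set $E$, call $\sum_v\nu(v,E)$ its *mass*. We claim that, with high probability, every list pending after stage $j$ has mass at most $gn/2^j$.

To see this, note that at least $h=\lfloor C_22^{j-1}\log n\rfloor$ nodes are selected with high probability. Condition on their number, reveal them in random order, and add their reports to $E$ one at a time. While $|E|<g$, every node already revealed has $\nu(v,E)=0$. If, in addition, the mass exceeds $gn/2^j$, the next node contributes $gX$ new symbols, where $0\le X\le1$ and the conditional mean of $X$ is at least $2^{-j}$. The conditional mean of $e^{-X}$ is then at most $\exp(-2^{-j-1})$.

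For both conditions to persist through $h$ nodes, the sum of the corresponding variables $X$ must be less than 1. By Markov's inequality, this has probability at most $\exp(1-h2^{-j-1})$. Since the mass cannot increase as $E$ grows, the claim follows.

At the start of stage $j$, a pending list thus has mass at most $2gn/2^j$; this is trivial for $j=0$. Its expected contribution to the reports is at most $2C_2g\log n$ symbols, and each node contributes at most $g$. By Chernoff bounds, the reports contain $O(W\log n)$ symbols in total and come from $O(s\log n)$ nodes. They form $O(s\log n)$ new lists, of total padded length $O(W\log n)$.

By the induction hypothesis, a stage takes $\tilde O(nW^{2/3}s^{1/3^r})$ blocks. There are $O(\log n)$ stages, which gives the stated time. Treating symbols as words enlarges the word size by a constant factor at each of the $r$ levels.

Finally, a list still pending after stage $J$ would have mass at most $gn/2^J<gm$, contradicting (5.1). Every list therefore has $g$ public symbols, and every node can decode it. $\square$

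Taking $g=1$ and $r$ large gives the form that we need.

**Corollary 5.4.** *For every fixed $\eta>0$ and every known bound $k\le n$, up to $k$ items of $O(1)$ words can be delivered to all nodes, with high probability, in $\tilde O(nk^{2/3+\eta})$ blocks.*

## 6. Convergence time

**Algorithm 6.1.** Let $\ell=\lceil n^{5/13}\rceil$, so that $k^*=\Theta(n^{3/13}\log^2n)$.

1. Each node $i$ creates a token with value $x_i(0)$.
2. For $k=n,n/2,n/4,\ldots$, as long as $k\ge k^*$, the nodes run $\lceil C_3\log n\rceil$ phases with parameter $k$, where $C_3$ is a large constant. After each phase, they settle the unconfirmed shipments using Corollary 5.4 with the bound $k^*$.
3. They deliver the remaining tokens, labeled by their holders, to all nodes in the same way.
4. Each node adds these tokens and divides by $n$.

**Theorem 6.2.** *Fix $\delta>0$ and $c>0$, and let Assumptions 2.1 and 2.2 hold. For every graph sequence and all initial values, with probability at least $1-n^{-c}$, Algorithm 6.1 gives every node the exact average within*
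$$O\big(Bn^{15/13+\delta}\big)$$
*steps. Each message consists of $O(\log n)$ words.*

*Proof.* We first establish correctness. Suppose that there are at most $k$ tokens when the phases with parameter $k$ begin. By Theorem 4.5 and Corollary 5.4, all settlements succeed with high probability, so the sum of the tokens is preserved.

As long as at least $k/2$ tokens remain, each phase removes at least $k/120$ of them with conditional probability at least $1/200$. Sixty such phases bring their number down to at most $k/2$. With high probability, this happens within $\lceil C_3\log n\rceil$ phases. By induction and a union bound, Step 3 starts with at most $k^*$ tokens, whose sum is $\sum_ix_i(0)$. Every node then obtains the average.

We next count the blocks. There are $O(\log^2n)$ phases, each of length
$$O(n\ell\log n/k^*)=O(\ell^3)=O(n^{15/13}).$$
There are also $O(\log^2n)$ calls to Corollary 5.4, each of length
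$$\tilde O\big(n(k^*)^{2/3+\eta}\big)=\tilde O\big(n^{15/13+3\eta/13}\big).$$
We take $\eta=\delta$ and multiply by $B$. The bound on the message length follows from Lemma 4.2(b) and Theorem 5.3. $\square$

For initial values of $O(\log n)$ bits, the messages have $O(\log^2n)$ bits. To compare with [13] and [11], we now allow real initial values with average $\bar x$, and let $V(t)=\sum_i(x_i(t)-\bar x)^2$.

**Corollary 6.3.** *Let $0<\epsilon<1$. With probability at least $1-n^{-c}$, the nodes can achieve $V(t)\le\epsilon V(0)$ for all $t\ge T$, where $T=O(Bn^{15/13+\delta})$. Apart from an initial flood of two real numbers, messages have $O(\log n\,\log(n/\epsilon))$ bits.*

*Proof.* In $n$ blocks, the nodes learn the smallest and largest initial values by flooding. Let $D$ be their difference. We may assume $D>0$, and we have $V(0)\ge D^2/2$.

The nodes round their values to a uniform grid of $2^b$ points between the two extremes, run Algorithm 6.1, and keep the result. Each final error is at most $2^{1-b}D$. The final value of $V$ is then at most $8n4^{-b}V(0)$, and it suffices to take $b=\lceil\frac12\log(8n/\epsilon)\rceil$. $\square$

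Alternatively, the rounded values can be summed in successive groups of $\lceil\log n\rceil$ bits. This keeps the messages at $O(\log^2n)$ bits, and multiplies the time and the failure probability by $O(1+\log(1/\epsilon)/\log n)$.

## 7. Concluding remarks

We have shown that, on the graph sequences considered in [13], the exact average can be computed with short messages in $O(Bn^{15/13+\delta})$ steps. The gain comes from moving tokens by copies of a message rather than hop by hop. The resulting uncertainty is limited to the last two packets of each source, which makes it cheap to resolve.

Theorem 4.5 does not depend on how settlement is carried out. Suppose that $k$ items can be disseminated in $\tilde O(nk^\gamma)$ blocks, where $0\le\gamma\le1$. The choice $\ell=\lceil n^{(1+\gamma)/(3+2\gamma)}\rceil$ then gives an averaging time of
$$\tilde O\big(Bn^{1+\gamma/(3+2\gamma)}\big).$$
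By comparison, balancing a diffusive merging cost of $(n/k)^2$ against $nk^\gamma$ would require $\gamma\le4/11$ to reach the exponent $15/13$.

The lower bound $\Omega(Bn)$ follows from a line graph that appears once per block. We have not determined whether it can be approached with short messages. Our analysis also uses the independence of the graphs from the random choices, and we do not know whether a deterministic algorithm can match Theorem 6.2.
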